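# The Bayesian Regret Exponent of Recovering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In recovering bandits, the mean reward of an arm is an unknown function, drawn from a Gaussian process, of the time since the arm was last played. We study the Bayesian regret against the best sequence of $T$ arms, with no cap on the recovery time. For a class of stationary kernels that includes the squared exponential and Matérn kernels, a Thompson sampling algorithm has regret at most $T^{\alpha+o(1)}$, where
$$\alpha=\frac{2(1-\rho)}{5-4\rho}\le\frac25$$
and $\rho$ is the correlation of the kernel at distance one. No policy has a smaller exponent when there are two arms, or when there are more arms and the kernel satisfies an explicit smoothness condition. In the same cases we determine the exponent of the regret in the cap, if one is imposed. The main tool is a Gaussian comparison inequality, which shows that learning costs only a polylogarithmic amount per relevant parameter.

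## 1 Introduction

A service that recommends films must learn which titles a user likes, and also how long to wait before suggesting each one again. Pike-Burke and Grünewälder [16] modelled this by giving each of $K$ arms a recovery function sampled from a Gaussian process (GP). They proved Bayesian regret bounds of order $\sqrt{KT\gamma_T}$, up to logarithms and the lookahead depth, where $\gamma_T$ is the maximal information gain.

Those bounds have two restrictions. First, the oracle plans only $d$ steps ahead, starting from the learner's own state. Second, recovery must stop after a known number $z_{\max}$ of rounds. For a fixed lengthscale, $\gamma_T$ grows at least linearly in $\min\{z_{\max},T\}$, so the bounds are vacuous without the cap. This leaves open how much reward is lost, relative to the best sequence of $T$ arms, by not knowing the recovery functions.

The answer is a power of $T$ that is determined by a single value of the kernel. To see where it comes from, suppose that playing arm 1 in every round is nearly optimal. Interrupting it once costs $2f_1(1)-f_1(2)$, where $f_1(g)$ is its reward $g$ rounds after its previous play. This cost is Gaussian with variance $5-4\rho$. With probability about $G^{-1/(5-4\rho)}$ it is close to $\sqrt{2\log G}$, which is the highest reward that another arm offers among $G$ waiting times. The learner must then pay about $G$ to search those waiting times, or lose about $T/G$ by not searching. Taking $G=\sqrt T$ gives $T^\alpha$. Most of our work goes into proving that nothing else in the problem costs more.

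Section 2 reviews related work, and Sections 3 and 4 define the problem and the regret. Section 5 presents the algorithm and its guarantees, and Section 6 the lower bounds. The proofs are in the appendix.

## 2 Related Work

Rewards that depend on the time since the last play are studied in [7, 4, 18, 15] under monotonicity assumptions. These papers emphasize efficient approximate planning. The closest result for the exact benchmark is that of Laforgue et al. [8], who allow arbitrary bounded recovery functions without a cap and obtain frequentist regret $\tilde O(KT^{3/4})$. We use their observation that the initial state affects only the first play of each arm. General results for deterministic Markov decision processes [13, 19] concern a fixed finite state space, whereas ours grows with the horizon.

The standard Bayesian analysis of Thompson sampling [17], which [16] follows, sums confidence widths and does not go below $\sqrt T$. For classical bandits, Lai [9] showed that the optimal Bayesian regret has order $\log^2T$. Atsidakou et al. [3] gave finite-time bounds of this order for a UCB algorithm, and left Thompson sampling open. Their bound for linear bandits involves the smallest suboptimality of any action. Here the actions are exponentially many schedules, and our analysis avoids that quantity. The search problem in our lower bound resembles a bandit with infinitely many arms [5].

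Several of our tools have precedents. That random weights separate the best solution from its competitors is the idea of the isolation lemma [11]. We measure the separation by an offset complexity, in the spirit of [10], and bound it with the soft-maximum method used in [6] for the Sudakov–Fernique inequality. Expressing regret through the Hessian of a Gaussian smoothing appears in [1].

## 3 Problem Definition

There are $K\ge2$ arms and a cap $g_{\max}\in\mathbb N\cup\{\infty\}$. The *gap* $g_{j,t}$ of arm $j$ in round $t$ is the smaller of $g_{\max}$ and the time since $j$ was last played. Every arm counts as played in round 0. In the notation of [16], $g_{j,t}=Z_{j,t}+1$ and $g_{\max}=z_{\max}+1$.

In round $t$ the learner plays an arm $J_t$ and observes $f_{J_t}(g_{J_t,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We call $e_t=(J_t,g_{J_t,t})$ the *pair* played, and write $f_e=f_j(g)$ for $e=(j,g)$.

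No gap exceeds $T$ in the first $T$ rounds. We therefore replace $g_{\max}$ by $\min\{g_{\max},T\}$ throughout, and put
$$G=\min\{g_{\max},\sqrt T\}.$$

The functions $f_j$ are independent centred GPs with known covariance $\mathbb E[f_j(g)f_j(g')]=\rho_{|g-g'|}$, where $\rho_0=1$. We assume that the kernel is a summable mixture of squared exponential kernels:
$$\rho_m=\mathbb E\big[q^{m^2}\big]\ \text{ for a random variable } q\in[0,1),\qquad \sum_m\rho_m<\infty. \tag{1}$$
This covers the squared exponential kernel $\rho_m=e^{-m^2/(2l^2)}$, every Matérn kernel, and independent values ($q=0$). Let $\Sigma$ be the covariance matrix of the vector $f=(f_e)$, and define
$$\rho=\rho_1,\qquad v=5-4\rho,\qquad \beta=1-\frac1v=2\alpha .$$
Constants $c,C>0$ depend only on $K$, $\sigma$ and the kernel, and $C_\varepsilon$ may also depend on $\varepsilon$. None of them depends on $T$ or $g_{\max}$.

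## 4 Defining the Regret

**Full horizon regret.** Let $\mathrm{OPT}_T(f)$ be the largest total mean reward of any sequence of $T$ arms. We study $\mathbb E[\mathfrak R_T]$, where
$$\mathfrak R_T=\mathrm{OPT}_T(f)-\sum_{t=1}^Tf_{e_t}\ \ge0$$
and the expectation includes the draw of $f$.

**Periodic schedules.** The gap vectors are the states of a finite directed graph, whose closed walks are the periodic schedules. The *occupancy vector* of a closed walk lists the fraction of its rounds in which each pair is played. Let $P$ be the convex hull of these vectors. It is a polytope, because closed walks decompose into simple cycles. Put
$$V(f)=\max_{y\in P}\langle f,y\rangle,\qquad \Delta_f(y)=V(f)-\langle f,y\rangle .$$
Let $x(f)$ be the occupancy vector of an optimal simple cycle, with ties broken by a fixed rule. Then $x=\nabla V$ almost everywhere.

**The worth of an arm.** Let $V_{-j}(f)$ be the best average reward of a periodic schedule that never plays $j$, and let $\Gamma_j=V(f)-V_{-j}(f)$. Leaving arm $j$ idle for $g$ rounds costs about $g\Gamma_j$, so gaps much longer than $1/\Gamma_j$ are useless. Accordingly, we define the *effective number of pairs* as
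$$n_{\rm eff}(f)=\sum_{j=1}^K\min\{G,\ 1+1/\Gamma_j\}.$$

## 5 Thompson Sampling for the Full Horizon

Changing schedule is costly, so the algorithm should do it rarely. However, following each posterior sample for a data-dependent time invalidates the usual analysis [14]. We resolve this by cutting the sampled schedule into blocks and playing each block with the same small probability. Most iterations then play nothing, and the expected counts recorded in an iteration are exactly the sampled occupancy vector.

In a periodic schedule, the *window* of a play with gap $g$ consists of the $g$ preceding positions. The *lead-in* of a block consists of the positions before the block that lie in the window of one of its plays. After the lead-in is played, every play in the block has its scheduled gap, whatever the starting state.

> **Algorithm 1 (Block Thompson sampling).** Set $N_e=0$ for every pair $e$. In iterations $i=1,2,\dots$, until $T$ rounds have been played:
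>
> 1. Sample $\tilde f_i$ from the posterior given the recorded observations. Repeat the optimal cycle for $\tilde f_i$ until its length $p$ is at least $T$.
> 2. Cut positions $1,\dots,p$ into consecutive blocks. A block ends as soon as some pair $e$ has occurred $N_e+1$ times in it, or its length is $T$, or position $p$ is reached.
> 3. Draw a uniform position in $\{1,\dots,p\}$. If no block starts there, go to the next iteration.
> 4. Otherwise play the lead-in and then the block. Record only the observations from the block, and add its pair counts to $(N_e)$.

Our first result reduces learning to a question about the planning problem.

**Theorem 1.** *For all $T\ge3$ and all $g_{\max}$, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R_T]\le C\log^8T\cdot\mathbb E[n_{\rm eff}(f)].$$

The linear dependence on $n_{\rm eff}$ is essential. The variable $n_{\rm eff}$ has a heavy tail, and a higher power of it would give the wrong exponent. Linearity comes from the following inequality.

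**Lemma 2.** *Let $\psi:[0,1]\to\mathbb R$ be continuously differentiable, and let $\chi(a)=\int_0^a\psi'(b)^2\,db$. Let $\xi$ be a standard Gaussian vector independent of $f$. For every $\kappa>0$,*
$$\mathbb E\max_{y\in P}\Big\{\kappa\sum_e\xi_e\psi(y_e)-\Delta_f(y)\Big\}\le\mathbb E\max_{y\in P}\Big\{\kappa^2\sum_e(\Sigma^{-1}f)_e\,\chi(y_e)-\Delta_f(y)\Big\}.$$

We apply it with a square root for $\psi$, which is the scale of the estimation error, so that $\chi$ is a logarithm. Neither side involves the algorithm. This is what lets the bound survive adaptive sampling.

To bound $n_{\rm eff}$, we insert arm $j$ at regular intervals into the best schedule that avoids it. The average cost of an insertion is a Gaussian variable indexed by the schedule. Its variance is largest, and equal to $v$, when the schedule repeats a single arm. This gives the next result.

**Proposition 3.** *For every $\varepsilon>0$, $\ \mathbb E[n_{\rm eff}(f)]\le C_\varepsilon(\log^2T+G^{\beta+\varepsilon})$.*

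Theorem 1 and Proposition 3 immediately give the upper bound.

**Theorem 4.** *For every kernel satisfying (1), every $K\ge2$, $T\ge3$, $g_{\max}$ and $\varepsilon>0$, Algorithm 1 satisfies*
$$\mathbb E[\mathfrak R_T]\le C_\varepsilon\,\min\{g_{\max},\sqrt T\}^{\beta+\varepsilon}\log^{10}T .$$

In particular, for any fixed cap the full horizon regret is polylogarithmic in $T$.

## 6 Lower Bounds

With three or more arms, a learner might save on interruptions by playing several idle arms in a row. The following condition rules out such a saving on the event described in the introduction:
$$2(1-\rho_k)-(1-\rho_{k-1})\ge(3k-1)(1-\rho)\qquad\text{for }2\le k\le K-1. \tag{S}$$
It is vacuous when $K=2$. It holds for the squared exponential kernel when $l^2\ge2K$, and for Matérn kernels with smoothness $\nu>1$ and a sufficiently long lengthscale (Appendix D.2).

**Theorem 5.** *Assume (1) and (S), and let $\varepsilon>0$. If $G\ge C_\varepsilon$, then every policy satisfies*
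$$\mathbb E[\mathfrak R_T]\ge\min\{g_{\max},\sqrt T\}^{\beta-\varepsilon}.$$
*Without (S), the same holds with $\beta$ replaced by*
$$\beta'=\frac1{(2-\rho)^2}\Big[\Big(\frac{K-\rho}{K-1}\Big)^2-1\Big]>0 .$$

**Corollary 6.** *Assume (1) and (S). Without a cap, the smallest achievable Bayesian regret is*
$$\inf_{\rm policies}\mathbb E[\mathfrak R_T]=T^{\frac{2(1-\rho)}{5-4\rho}+o(1)},$$
*and Algorithm 1 attains it.*

For two arms with independent values the exponent is $2/5$. For ten arms and a squared exponential kernel with $l=5$, values used in the experiments of [16], it is about $0.037$. For long lengthscales it is approximately $1/l^2$.

## 7 Conclusion

We have bounded the full horizon Bayesian regret of recovering bandits uniformly in the cap, and found its exact exponent under (S). The regret is governed by rare instances in which one arm is so good that the others are worth playing only at exceptional gaps.

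When (S) fails, our bounds place the exponent between $\beta'/2$ and $\beta/2$ and do not determine it. Algorithm 1 plans exactly, in time polynomial in $T$ for fixed $K$ but exponential in $K$. Its constants depend on the smallest eigenvalue of $\Sigma$, which is very small for smooth kernels, so the results describe long horizons.

# Supplementary Material

## A Preliminaries

Write $L=\log T$ and $M=\|f\|_\infty$. By adjusting constants we may assume that $T$ is large. Besides Gaussian integration by parts, we use three classical results.

- **Borell–TIS [2].** If $\Theta$ is the almost surely finite supremum of a countable centred Gaussian process with variances at most $v$, then $\mathbb P(\Theta>\mathbb E\Theta+a)\le e^{-a^2/(2v)}$ for $a>0$.
- **Slepian [2].** For a centred Gaussian vector $W$ with fixed variances, $\mathbb P(\max_iW_i\le a)$ is nondecreasing in the covariances.
- **Hypercontractivity [12].** Let $W,W'$ be independent copies of a centred Gaussian vector, and let $F_r(W)=\mathbb E[F(rW+\sqrt{1-r^2}\,W')\mid W]$. If $1<p_1\le p_2$ and $r^2\le(p_1-1)/(p_2-1)$, then $\|F_r(W)\|_{p_2}\le\|F(W)\|_{p_1}$.

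**Lemma 7.** *Under (1), the following hold.*

1. *The spectral density $\sum_{m\in\mathbb Z}\rho_{|m|}e^{im\omega}$ lies in $[c,C]$. Hence so do the eigenvalues of $\Sigma$.*
2. *For all $m\ge1$, $\ 5-4\rho_m\le mv$.*
3. *For $\varepsilon\in(0,1)$ and $C_\varepsilon\le g\le g_{\max}$, $\ \mathbb P\big(\max_{g/2\le g'\le g}f_j(g')\le(1-\varepsilon)\sqrt{2\log g}\big)\le2/g$.*

*Proof.* (1) For each $q\in[0,1)$, the sum $\sum_mq^{m^2}e^{im\omega}$ is strictly positive by Poisson summation. The spectral density is a mixture of these sums, and it is continuous by summability.

(2) The claim is linear in the kernel, so it suffices to show $5(m-1)-4mq+4q^{m^2}\ge0$ for $m\ge2$. The minimum over $q$ is attained at $q^{m^2-1}=1/m$, and equals $(m-1)\big(5-4q(m+1)/m\big)$. This is nonnegative for $m\ge4$ because $q\le1$. It is nonnegative for $m=2,3$ because $2^{-1/3}<5/6$ and $3^{-1/8}<15/16$.

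(3) Let $\eta=\varepsilon^2/4$ and $s=\sqrt{2\log g}$, and choose $d$ with $\rho_d\le\eta$. Keep every $d$-th gap in $[g/2,g]$. By Slepian's inequality we may replace the corresponding values by $\sqrt\eta\,W_0+\sqrt{1-\eta}\,W_i$, with independent standard Gaussians $W_i$. We have $\mathbb P(W_0<-s)\le1/g$. If $W_0\ge-s$, the event in question requires all of the other $W_i$ to be at most $\gamma s$, where $\gamma=(1-\varepsilon/2)/\sqrt{1-\eta}<1$. This has probability $\exp(-g^{1-\gamma^2-o(1)})\le1/g$. ∎

The next lemma turns regret into a sum of nonnegative terms.

**Lemma 8.** *For each $f$, every transition of the state graph can be assigned a nonnegative* deficit *so that the following hold.*

1. *The total deficit of a walk is within $2KM$ of $\sum_t(V(f)-f_{e_t})$. The two are equal for closed walks.*
2. *A walk of length $\ell$ that avoids arm $j$ has deficit at least $\ell\Gamma_j-4KM$.*

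*Moreover, $|\mathrm{OPT}_T(f)-TV(f)|\le2KM$.*

*Proof.* If the same arms are played from two different states, only the first play of each arm can have a different gap. So the total rewards differ by at most $2KM$. Comparing a walk of length $\ell$ with the periodic repetition of its arms shows that its reward is at most $\ell V+2KM$. If the walk avoids $j$, its reward is at most $\ell V_{-j}+2KM$.

Let $\phi(\mathbf g)$ be the supremum of $\sum_t(f_{e_t}-V)$ over finite walks from state $\mathbf g$, including the empty walk. Then $0\le\phi\le2KM$. Give a transition $\mathbf g\to\mathbf g'$ with pair $e$ the deficit
$$V-f_e+\phi(\mathbf g)-\phi(\mathbf g')\ge0 .$$
Both claims follow by telescoping.

The upper bound on $\mathrm{OPT}_T$ was shown above. For the lower bound, some $T$ consecutive positions of an optimal periodic schedule have reward at least $TV$, and we play those arms from the initial state. ∎

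Call a nonnegative vector $n=(n_{j,g})$ *$(\ell,D)$-admissible* if, for every arm $j$,
$$\sum_g g\,n_{j,g}\le\ell,\qquad\sum_gn_{j,g}\big((g-1)\Gamma_j-4KM\big)_+\le D. \tag{2}$$
A play of $(j,g)$ is preceded by $g-1$ rounds that avoid $j$, and these stretches are disjoint for different plays of $j$. By Lemma 8, the counts of a closed walk with length $\ell$ and deficit $D$ are therefore $(\ell,D)$-admissible. The same holds for the recorded counts of a run of Algorithm 1 with length $\ell$ and deficit $D$. Since (2) is linear, $\tau y$ is $(\tau,\tau\Delta_f(y))$-admissible for all $y\in P$ and $\tau>0$.

**Lemma 9.** *Suppose that $M\le L\le Q$ and $\ell\le5(K+1)TL$. Every $(\ell,D)$-admissible $n$ satisfies*
$$\sum_e\log(1+n_e)\le CQL\,n_{\rm eff}(f)+D/Q .$$

*Proof.* Fix an arm $j$. Each term is at most $\log(1+\ell)\le CL$, and also at most $n_e$. The gaps above $\sqrt T$ contribute at most $\ell/\sqrt T$ in total, and there are none if $g_{\max}\le\sqrt T$. So the sum for arm $j$ is at most $CLG$.

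Alternatively, the gaps up to $1+5KQ/\Gamma_j$ contribute at most $CQL(1+1/\Gamma_j)$. Larger gaps satisfy $(g-1)\Gamma_j-4KM\ge KQ$, so they contribute at most $D/(KQ)$. Take the better of the two bounds and sum over $j$. ∎

Call $f$ *regular* if $M\le L$ and $\|\Sigma^{-1}f\|_\infty\le L$. There are at most $KT$ pairs, so Lemma 7(1) gives
$$\mathbb P(f\text{ is not regular})\le CTe^{-cL^2}. \tag{3}$$
This decays faster than any power of $T$.

## B Theoretical Results for Algorithm 1

### B.1 Proof of Lemma 2

Fix a finite set $\m{}athcal Y\subset P$, written $\mathcal Y$ below, and a number $\vartheta>0$. Let $\langle\cdot\rangle_\vartheta$ denote the average over $y\in\mathcal Y$ with weights proportional to
$$\exp\Big(\vartheta\sum_e\big(f_ey_e+\kappa\xi_e\psi(y_e)\big)\Big).$$
Integration by parts, once in $\xi$ and once in $f$, gives
$$\mathbb E\big[\xi_e\langle\psi(y_e)\rangle_\vartheta\big]=\vartheta\kappa\,\mathbb E\,\mathrm{Var}_\vartheta(\psi(y_e)),$$
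$$\mathbb E\big[(\Sigma^{-1}f)_e\langle\chi(y_e)\rangle_\vartheta\big]=\vartheta\,\mathbb E\,\mathrm{Cov}_\vartheta(y_e,\chi(y_e)).$$
By Cauchy–Schwarz, $(\psi(a)-\psi(b))^2\le(a-b)(\chi(a)-\chi(b))$. Applying this to two independent draws of $y$ shows that the variance is at most the covariance. Hence
$$\mathbb E\Big\langle\kappa\sum_e\xi_e\psi(y_e)-\Delta_f(y)\Big\rangle_\vartheta\le\mathbb E\Big\langle\kappa^2\sum_e(\Sigma^{-1}f)_e\chi(y_e)-\Delta_f(y)\Big\rangle_\vartheta .$$
The average on the left is at least the corresponding maximum over $\mathcal Y$ minus $\vartheta^{-1}\log|\mathcal Y|$. The average on the right is at most the corresponding maximum over $P$. Let $\vartheta\to\infty$, and then let $\mathcal Y$ increase to a dense subset of $P$. ∎

For $0<\tau\le TL$, we use the lemma with
$$\psi(a)=\tfrac2\tau\sqrt{1+\tau a},\qquad\psi'(a)=(1+\tau a)^{-1/2},\qquad\chi(a)=\tfrac1\tau\log(1+\tau a).$$
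Define
$$\Omega_\tau(f)=\mathbb E_\xi\max_{y\in P}\Big\{\kappa\sum_e\xi_e\psi(y_e)-\Delta_f(y)\Big\},$$
where $\kappa\in[1,CL]$ is fixed in the proof of Lemma 11.

For regular $f$, apply Lemma 9 to $n=\tau y$ with $Q=\kappa^2L$. It bounds the maximum on the right of Lemma 2 by $CQ^2L\,n_{\rm eff}(f)/\tau$. For other $f$, that maximum is at most $\kappa^2\|\Sigma^{-1}f\|_\infty$, because $\chi(a)\le a$. By (3) and Cauchy–Schwarz, these $f$ contribute at most $1/\tau$ to the expectation. Since $n_{\rm eff}\ge1$,
$$\mathbb E[\Omega_\tau(f)]\le CL^7\,\mathbb E[n_{\rm eff}]/\tau. \tag{4}$$

### B.2 The Sampled Schedules

For the analysis, let the algorithm continue beyond round $T$ with the same cap. Write $\mathbb E_i$ for expectation given the recorded observations and the algorithm's random choices before iteration $i$. Let $N$ denote the counts at that time. The posterior is $\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i^{-1}=\Sigma^{-1}+\sigma^{-2}\mathrm{diag}(N)$. By Lemma 7(1), there are constants $c_0\le1\le C_0$ such that
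$$c_0^2\,\mathrm{diag}\Big(\frac1{1+N_e}\Big)\preceq\Sigma_i\preceq C_0\,\mathrm{diag}\Big(\frac1{1+N_e}\Big). \tag{5}$$

For $\zeta\sim\mathcal N(0,\Sigma_i)$, the function $\mu\mapsto\mathbb E_\zeta V(\mu+\zeta)$ is smooth and convex. At $\mu_i$, its gradient and Hessian are
$$\bar x=\mathbb E_i[x(f)],\qquad H=\mathbb E_i\big[x(f)(f-\mu_i)^\top\big]\Sigma_i^{-1}\succeq0 .$$
Put $h_e=H_{ee}$. Cauchy–Schwarz gives $0\le h_e\le C\sqrt{1+N_e}$. Define the bounded potential
$$A_i=\sum_e\frac{h_e}{1+N_e}.$$
Given the past, $f$ and $\tilde f_i$ are independent and have the same law. Using (5),
$$\mathbb E_i\big[\Delta_f(x(\tilde f_i))\big]=\mathbb E_i[\Delta_f(\bar x)]=\mathbb E_i\langle f-\mu_i,x(f)\rangle=\mathrm{tr}(H\Sigma_i)\le C_0A_i. \tag{6}$$

Call a pair *lagging* if $\tau\bar x_e>1+N_e$. Let $A_i^{\rm lag}$ be the part of $A_i$ that comes from lagging pairs. These pairs are being sampled quickly, which makes the potential fall.

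**Lemma 10.** $A_i^{\rm lag}\le2\tau\,\mathbb E_i[A_i-A_{i+1}]$.

*Proof.* Let $S_e$ be the sum of the noise terms in the recorded observations of $e$. Then $\Sigma_i^{-1}(f-\mu_i)=\Sigma^{-1}f-\sigma^{-2}S$, so
$$h_e=\mathbb E_i\big[x_e(f)\,(\Sigma^{-1}f-\sigma^{-2}S)_e\big].$$
Use primes for quantities at iteration $i+1$. Given the past, the chosen block is independent of $f$. The new noise has mean zero given the past, $f$ and the block. It follows that
$$\mathbb E_i\Big[\frac{h_e'}{1+N_e'}\Big]=h_e\,\mathbb E_i\Big[\frac1{1+N_e'}\Big].$$

The blocks partition the repeated cycle and each is chosen with probability $1/p$, so $\mathbb E_i[N_e'-N_e]=\bar x_e$. Also $0\le N_e'-N_e\le1+N_e$, so
$$\frac1{1+N_e}-\frac1{1+N_e'}\ge\frac{N_e'-N_e}{2(1+N_e)^2}.$$
Therefore
$$\mathbb E_i[A_i-A_{i+1}]\ge\sum_e\frac{h_e\bar x_e}{2(1+N_e)^2}\ge\frac{A_i^{\rm lag}}{2\tau}.\qquad∎$$

The remaining pairs are controlled by $\Omega_\tau$.

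**Lemma 11.** *For $0<\tau\le TL$,*
$$A_i\le2A_i^{\rm lag}+C_0^{-1}\mathbb E_i[\Omega_\tau(f)]+T^{-2}.$$

*Proof.* We construct a point $Y(\xi)\in P$ to substitute into the definition of $\Omega_\tau$. Condition on the past, and let
$$\varsigma_e=\frac{c_0}{L\sqrt{1+N_e}},\qquad B=\mathrm{diag}(\varsigma_e).$$
By (5), $B^2\preceq L^{-2}\Sigma_i$. With $\zeta\sim\mathcal N(0,\Sigma_i-B^2)$, define
$$Y(\xi)=\mathbb E_\zeta\big[x(\mu_i+B\xi+\zeta)\big]\in P .$$
This is the gradient of a smooth convex function, evaluated at $\mu_i+B\xi$. Writing $\partial_e$ for $\partial/\partial\xi_e$, we have
$$\mathbb E_\xi Y=\bar x,\qquad\mathbb E_\xi[\partial_eY_e]=\varsigma_eh_e,\qquad0\le\partial_eY_e\le1. \tag{7}$$
For the last bound, differentiating the density of $\zeta$ gives $\partial_eY_e\le\varsigma_e\big((\Sigma_i-B^2)^{-1}\big)_{ee}^{1/2}$. This is at most 1 because $\Sigma_i-B^2\succeq B^2$.

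Next we show that $Y_e$ is rarely large. Split $\zeta$ into independent Gaussian parts with covariances $L^{-2}\Sigma_i-B^2$ and $(1-L^{-2})\Sigma_i$. This exhibits $Y_e$ as a conditional expectation of $F_{1/L}(W)$, where $F=x_e(\mu_i+\cdot)$ and $W\sim\mathcal N(0,\Sigma_i)$. Jensen's inequality, hypercontractivity and $0\le F\le1$ give
$$\|Y_e\|_{1+L}\le\|F(W)\|_{1+1/L}\le\bar x_e^{\,L/(L+1)} .$$

Suppose that $e$ is not lagging, and let $a=(1+N_e)/\tau$. Then $a\ge\bar x_e$ and $a\ge T^{-2}$, so $\|Y_e\|_{1+L}\le\exp(2)\,a$. By Markov's inequality, $Y_e\le\exp(6)\,a$ except with probability at most $T^{-4}$. On that event, $\psi'(Y_e)\ge1/(21\sqrt{1+N_e})$. Integration by parts and (7) yield
$$\mathbb E_\xi[\xi_e\psi(Y_e)]=\mathbb E_\xi[\psi'(Y_e)\,\partial_eY_e]\ge\frac{\varsigma_eh_e-T^{-4}}{21\sqrt{1+N_e}}\ge\frac{c_0}{21L}\cdot\frac{h_e}{1+N_e}-T^{-4}.$$
For lagging pairs the same expectation is nonnegative.

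Set $\kappa=42C_0L/c_0$ and substitute $y=Y(\xi)$. For every $f$,
$$\Omega_\tau(f)\ge2C_0(A_i-A_i^{\rm lag})-\kappa KT^{-3}-\Delta_f(\bar x).$$
Apply $\mathbb E_i$, use (6), and divide by $C_0$. ∎

Let $m=\lceil4TL\rceil$ and $a_i=\mathbb E[A_i]$. For $i\le m$, apply Lemmas 10 and 11 and (4) with $\tau=i/8$. This gives
$$a_i\le\frac i2(a_i-a_{i+1})+\frac{CL^7\,\mathbb E[n_{\rm eff}]}i .$$
Summation by parts gives $\sum_{i\le m}i(a_i-a_{i+1})\le\sum_{i\le m}a_i$. After summing over $i$, the first term on the right can therefore be absorbed into the left. By (6),
$$\sum_{i\le m}\mathbb E\big[\Delta_f(x(\tilde f_i))\big]\le CL^8\,\mathbb E[n_{\rm eff}]. \tag{8}$$

### B.3 Proof of Theorem 1

It remains to pay for lead-ins and changes of schedule. Fix a regular $f$, and write $\mathbb E_f$ for expectation given $f$. Over the first $m$ iterations, let $D$ be the total deficit of the rounds played and $U$ the number of blocks played. Let $N$ now denote the final recorded counts.

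*Lead-ins.* The windows of any one arm are disjoint. So each position of the repeated cycle belongs to one block and to at most $K$ lead-ins, counted with multiplicity. An iteration therefore plays at most $K+1$ rounds in expectation. Deficits are nonnegative, so the expected deficit of the chosen positions, measured along the cycle, is at most $(K+1)\Delta_f(x(\tilde f_i))$.

These arms are actually played from a different state. That changes their total reward by at most $2KM$ and hence, by Lemma 8(1), their deficit by at most $6KM$. Thus
$$\mathbb E_fD\le(K+1)\sum_{i\le m}\mathbb E_f\big[\Delta_f(x(\tilde f_i))\big]+6KL\,\mathbb E_fU. \tag{9}$$

*Number of blocks.* A block in which some pair occurs $N_e+1$ times doubles $1+N_e$. A repeated cycle has at most $p/T+1$ other blocks, so one of those is played with probability at most $2/T$ per iteration. By Jensen's inequality,
$$\mathbb E_fU\le\sum_e\log_2(1+\mathbb E_fN_e)+2m/T .$$
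The vector $\mathbb E_fN$ is $((K+1)m,\mathbb E_fD)$-admissible. Apply Lemma 9 with $Q=18KL$ and substitute into (9). The coefficient of $\mathbb E_fD$ on the right is less than $1/2$, so
$$\mathbb E_fD\le2(K+1)\sum_{i\le m}\mathbb E_f\big[\Delta_f(x(\tilde f_i))\big]+CL^3n_{\rm eff}(f). \tag{10}$$

*Reaching the horizon.* Let $\ell_i\in[0,T]$ be the length of the block played in iteration $i$. It has mean 1 given $f$ and the past. By convexity, the conditional mean of $e^{-\ell_i/T}$ is at most $e^{-1/(2T)}$. Hence
$$\mathbb P_f\Big(\sum_{i\le m}\ell_i<T\Big)\le e^{1-m/(2T)}\le3T^{-2}.$$

When the first $m$ iterations cover $T$ rounds, Lemma 8 gives $\mathfrak R_T\le D+4KM$. In all cases $\mathfrak R_T\le2TM$. So the uncovered event and the irregular $f$ contribute $O(1)$ to the expected regret. Combining (8) and (10) proves the theorem. ∎

## C The Effective Number of Pairs

Extend $f_i$ by setting $f_i(a)=f_i(g_{\max})$ for $a>g_{\max}$. Consider a periodic schedule $w$ with period $p$. Let $a_{i,1},\dots,a_{i,n_i}$ be the uncapped times between successive plays of arm $i$, indexed cyclically. They sum to $p$ if $n_i>0$. Define
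$$\Theta_w=\frac1p\sum_i\sum_{r=1}^{n_i}\big[2f_i(a_{i,r})-f_i(a_{i,r}+a_{i,r+1})\big],\qquad\Theta=\sup_w\Theta_w .$$
Deleting a play of arm $i$ that lies between times $a$ and $a'$ costs $f_i(a)+f_i(a')-f_i(a+a')$. Thus $\Theta_w$ is the average cost of deleting one play from $w$.

**Lemma 12.** *There is a constant $C$ such that $\mathbb P(\Theta>C+a)\le e^{-a^2/(2v)}$ for all $a>0$.*

*Proof.* The bracket has variance $5-4\rho_d$ for some $0\le d\le a_{i,r+1}$. By Lemma 7(2), this is at most $a_{i,r+1}v$. Independence of the arms and Cauchy–Schwarz give
$$\mathrm{Var}(\Theta_w)\le\frac1{p^2}\sum_in_i\sum_ra_{i,r+1}v=\frac vp\sum_in_i=v .$$
Let $M_*=\max_{i,g}|f_i(g)|/g$. Then $|\Theta_w|\le4KM_*$ for every $w$, and $\mathbb EM_*^2\le K\sum_gg^{-2}$. So $\mathbb E\Theta\le C$, and the Borell–TIS inequality applies. ∎

**Lemma 13.** *For every arm $j$ and every $2\le g\le g_{\max}$,*
$$g\,\Gamma_j\ge f_j(g)-\Theta-12KM/g .$$

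*Proof.* Let $w$ be optimal among the schedules that avoid $j$, and let $p$ be its period. View it as a cycle of length $pg$. Choose a residue modulo $g$ uniformly at random, and overwrite the $p$ positions in that class with arm $j$. The new plays earn $pf_j(g)$.

Call a play of $w$ exceptional if the preceding or following play of the same arm is at least $g$ positions away. At most $2Kp$ of the $pg$ plays are exceptional. If an ordinary play is overwritten, its two neighbours from the same arm are not, so its deletion costs exactly $f_i(a)+f_i(a')-f_i(a+a')$. Any deletion costs at most $3M$ in absolute value, so using this formula for an exceptional play makes an error of at most $6M$.

Each play is overwritten with probability $1/g$. The expected cost of all deletions is therefore at most $p\Theta_w+12KMp/g$. The new schedule has average reward at most $V$, so
$$pgV\ge pgV_{-j}+pf_j(g)-p\Theta-12KMp/g .\qquad∎$$

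**Proof of Proposition 3.** Let $L^2\le g\le G$. Suppose that $f$ is regular and $\Gamma_j<1/g$. For large $T$, Lemma 13 gives $f_j(g')\le\Theta+2$ for every $g'\in[g/2,g]$. By Lemma 7(3), Lemma 12 and (3), for fixed $\delta\in(0,1)$,
$$\mathbb P(\Gamma_j<1/g)\le\frac3g+\mathbb P\big(\Theta\ge(1-\delta)\sqrt{2\log g}-2\big)\le g^{-(1-\delta)^2/v+o(1)} .$$
For small enough $\delta$ this is at most $C_\varepsilon g^{-1/v+\varepsilon}$. Hence
$$\mathbb E\min\{G,1+1/\Gamma_j\}\le2+\sum_{g\le G}\mathbb P(\Gamma_j<1/g)\le C_\varepsilon\big(L^2+G^{1-1/v+\varepsilon}\big).$$
Summing over $j$ completes the proof. ∎

## D Theoretical Results for Arbitrary Policies

### D.1 Proof of Theorem 5

Let $X$ be a linear combination of $f_1(1)$ and $f_1(2)$. Put
$$I=\mathrm{Var}(X),\qquad u(g)=\mathrm{Cov}(f_1(g),X),\qquad c_k=(k+1)u(1)-u(k+1).$$
We will prove the lower bound $G^{b^2-I-o(1)}$ whenever $0<b\le1$ and
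$$c_1=1,\qquad c_k\ge b\min\{k,K-1\},\qquad c_k\ge ck\qquad\text{for all }k\ge1. \tag{11}$$
Two choices of $X$ then give the theorem.

- **Under (S)**, take $X=(2f_1(1)-f_1(2))/v$. Then $I=1/v$ and $vc_k=(k+1)(2-\rho)-2\rho_k+\rho_{k-1}$. We have $c_1=1$, and (S) says exactly that $c_k\ge k$ for $2\le k\le K-1$. Since $\rho_m$ is nonnegative and nonincreasing, $v(c_{k+1}-c_k)\ge1-\rho>0$. So (11) holds with $b=1$, and $b^2-I=\beta$.
- **In general**, take $X=f_1(1)/(2-\rho)$. Then $I=(2-\rho)^{-2}$ and $c_k=(k+1-\rho_k)/(2-\rho)$. Since $\rho_k\le\rho$, condition (11) holds with $b=\frac{K-\rho}{(K-1)(2-\rho)}$, and $b^2-I=\beta'$.

**The rare event.** Fix $0<\delta<b/3$, and let
$$s=\sqrt{2\log G},\qquad m=\big\lfloor G^{(b-3\delta)^2}\big\rfloor .$$
Note that $G\le g_{\max}\le G^2$. All limits below are as $G\to\infty$, uniformly over policies.

Write $f_1=\theta u+f_1^\perp$, where $\theta=X/I\sim\mathcal N(0,1/I)$. The process $f_1^\perp$ is independent of $\theta$ and has variances at most 1. For large $G$, the event
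$$\mathcal E=\{(1-\delta)s\le\theta\le(1-\delta)s+1\}$$
has probability at least $G^{-I}$. We claim that, given $\mathcal E$, the following hold with probability $1-o(1)$.

- (a) Some $g^*\in[3,G]$ has $f_2(g^*)\ge(1-\delta/2)s$.
- (b) $M\le Cs$. Also $|f_1^\perp(g)|\le g\sqrt s$ and $|f_j(g)|\le g\sqrt s$ for all $g$ and all $j\ge2$.
- (c) Each of the first $m$ plays of arms other than 1 has mean reward at most $(b-2\delta)s$.

Claim (a) follows from Lemma 7(3), and (b) from Gaussian tails and a union bound.

For (c), choose $0<\eta\le\delta^2/16$ smaller than half the minimum of the spectral density. Choose $R$ with $2\sum_{d>R}\rho_d\le\eta$. Split the kernel into
$$\rho'_d=\rho_d\mathbf 1\{d\le R\}-\eta\mathbf 1\{d=0\},\qquad\rho''_d=\rho_d\mathbf 1\{d>R\}+\eta\mathbf 1\{d=0\}.$$
Both parts have nonnegative spectral density. So for $j\ge2$ we may write $f_j=f_j'+f_j''$, where the two processes are independent and have these kernels. A union bound gives $\max_{j,g}|f_j''(g)|\le2\sqrt\eta\,s\le\delta s/2$ with probability $1-o(1)$.

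Say that $(j,g)$ is *approached* if one of the first $m$ plays of arms other than 1 is a play of $j$ at a gap within $R$ of $g$. Until this happens, the run does not depend on the values of $f_j'$ within distance $R$ of $g$. All other values are independent of $f_j'(g)$. Hence the event that $(j,g)$ is approached is independent of $f_j'(g)$, also given $\mathcal E$.

At most $(2R+1)m$ pairs are approached. The expected number of them with $f_j'(g)>(b-5\delta/2)s$ is therefore at most
$$(2R+1)\,m\,G^{-(b-5\delta/2)^2}=o(1).$$
This proves (c).

**Searching is costly.** Assume $\mathcal E$ and (a)–(c). Let $t_0$ be the round of the $m$-th play of an arm other than 1, or $T$ if there is no such round. Let $n_0\le m$ be the number of such plays up to $t_0$.

Consider a maximal run of $k$ consecutive such plays, followed by a play of arm 1. That play has gap $k+1\le m+1\le g_{\max}$. At most $\min\{k,K-1\}$ plays in the run are the first of their arm within it, and (c) bounds their rewards. The gaps of the remaining plays sum to at most $Kk$, so by (b) their rewards sum to at most $Kk\sqrt s$. Also by (b),
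$$(k+1)f_1(1)-f_1(k+1)\ge c_k\theta-4k\sqrt s .$$
Relative to earning $f_1(1)$ per round, these $k+1$ rounds thus gain at most
$$(b-2\delta)s\min\{k,K-1\}-(1-\delta)s\,c_k+(K+4)k\sqrt s\ \le\ -\delta s\,c_k+(K+4)k\sqrt s\ \le\ -k,$$
where we used (11) and took $G$ large.

Every other play of arm 1 earns exactly $f_1(1)$. If the last run is unfinished at $t_0$, append a play of arm 1, which changes the comparison by at most $2M$. Summing over runs,
$$\sum_{t\le t_0}\big(f_{e_t}-f_1(1)\big)\le-n_0+2M. \tag{12}$$

**Not searching is costly.** Consider the schedule that plays arm 2 once every $g^*$ rounds and arm 1 otherwise. By (a), (b) and $c_1=1$,
$$V-f_1(1)\ge\frac{f_2(g^*)-2f_1(1)+f_1(2)}{g^*}\ge\frac{\delta s/2-1-4\sqrt s}{g^*}\ge\frac1G. \tag{13}$$

By Lemma 8, $\mathrm{OPT}_T\ge TV-2KM$, and the rounds after $t_0$ earn at most $(T-t_0)V+2KM$. With (12) and (13), this gives
$$\mathfrak R_T\ge\frac{t_0}G+n_0-(4K+2)M .$$
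Either $n_0=m$, or $t_0=T$ and then $t_0/G\ge G\ge m$. In both cases $\mathfrak R_T\ge m-Cs\ge m/2$.

Regret is always nonnegative, so $\mathbb E[\mathfrak R_T]\ge G^{-I}m/4$ for large $G$. Since $\delta$ was arbitrary, the theorem follows. ∎

### D.2 Kernels Satisfying (S)

For the squared exponential kernel, let $q=e^{-1/(2l^2)}$. The left side of (S), divided by $1-\rho$, equals
$$\sum_{0\le i<k^2}q^i+\sum_{(k-1)^2\le i<k^2}q^i,$$
which increases with $q$. If $l^2\ge2K$ and $k\le K-1$, then $q\ge e^{-1/(4k+4)}$. With $y=e^{-k^2/(4k+4)}$, the expression is then at least
$$(4k+4)(1-y)+(2k-1)y .$$
This is at least $3k-1$ provided that $y\le(k+5)/(2k+5)$. For $k=2$ and $k=3$ the requirement reads $e^{-1/3}\le7/9$ and $e^{-9/16}\le8/11$, and both hold. For $k\ge4$ it holds because $y<1/2$.

A Matérn kernel with $\nu>1$ is twice differentiable at zero, so $(1-\rho_k)/(1-\rho)\to k^2$ as the lengthscale grows. Since $2k^2-(k-1)^2>3k-1$ for $k\ge2$, condition (S) holds for every fixed $K$ once the lengthscale is long enough.
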